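# A SHARP THRESHOLD FOR THE COST OF INEXACT HYBRID BREGMAN PROXIMAL STEPS UNDER RELATIVE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

We study how many gradient evaluations are needed to satisfy the relative error criterion of the Solodov–Svaiter hybrid generalized proximal point algorithm, when the operator is the subdifferential of a convex function which is $L$-smooth relative to the Bregman function. The latter is assumed essentially smooth, with surjective gradient. For every fixed tolerance $\sigma\in(0,1)$, the answer changes abruptly as the regularization parameter $c$ passes $1/L$. If $cL\le1$, a number of evaluations depending only on $\sigma$ suffices. For each fixed value $cL>1$, the worst-case number for the entropy on $R^n_+$ and deterministic procedures is of exact order $\log n$. For a suitably constructed Bregman function it is at least of order $n$, even with randomization. The hard problems are well conditioned relative to the Bregman function. The threshold disappears if $\varepsilon$-subgradients are admitted in the criterion.

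**1. Introduction.** This paper concerns the cost of one iteration of the inexact hybrid generalized proximal point algorithm of Solodov and Svaiter (2000). We determine the regularization parameters for which its error criterion can be met with a bounded number of gradient evaluations, and we measure the cost outside that range.

Let $C\subset R^n$ be closed and convex, and let $T$ be maximal monotone. The associated variational inequality asks for $x^*\in C$ and $v^*\in T(x^*)$ with $\langle v^*,p-x^*\rangle\ge0$ for all $p\in C$. Given a Bregman function $f$, an iterate $x$ and a parameter $c>0$, the generalized proximal point method solves

$$0\in cT(\cdot)+\nabla f(\cdot)-\nabla f(x).\tag{1}$$

Eckstein (1998) allowed summable errors in (1). Solodov and Svaiter (2000) replaced summability by a test on the current iteration alone. With $D_f$ the Bregman distance and $\sigma\in[0,1)$, they accept a pair $(y,v)$ if

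$$v\in T(y),\qquad z=(\nabla f)^{-1}(\nabla f(x)-cv),\qquad D_f(y,z)\le\sigma^2D_f(y,x),\tag{2}$$

and take $z$ as the next iterate. Their convergence theorem covers paramonotone operators, in particular subdifferentials, and puts no upper bound on $c$. When $\nabla f$ is easy to invert, the test is easy to check. We ask how hard it is to pass.

The natural setting for this question is $T=\partial\varphi$, where $\varphi$ and $Lf-\varphi$ are both convex. This is the *relative smoothness* of Bauschke, Bolte and Teboulle (2017) and Lu, Freund and Nesterov (2018). Subproblem (1) then has condition number at most $1+cL$ relative to $f$, and the Bregman gradient method solves it at a linear rate independent of $n$ and $f$. One might therefore expect that (2) can be met in a number of steps depending only on $cL$ and $\sigma$, as it can for quadratic $f$.

The only such guarantee that we know under relative smoothness alone requires $cL\le\sigma^2$. In that range one step of the mirror-prox method of Nemirovski (2004) passes the test, by the relative Lipschitz inequality of Cohen, Sidford and Tian (2021); see §3. Other results need more structure. Kolossoski and Monteiro (2017) bound inner iterations for saddle-point problems. They measure smoothness in a norm and admit enlargements of $T$, as Solodov and Svaiter (1999) did in the quadratic case. Laude (2026) meets (2) with a few Newton steps, under generalized self-concordance and a suitable choice of $c$. Yang and Toh (2022) discuss practical difficulties with inexact Bregman criteria.

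Lower bounds under relative smoothness were proved by Dragomir, Taylor, d'Aspremont and Bolte (2022) and, for the entropy, by Aguirre and Ostrovskii (2026). They concern objective values, which in (1) converge linearly, so they do not preclude a bounded cost for (2). Elshiaty and Petra (2026) observe that relative smoothness alone does not control the Riemannian gradient norm. We are not aware of an earlier lower bound on the cost of (2) that grows with the dimension.

We show that the expectation above is correct exactly when $cL\le1$. In that range $O(\log(2/\sigma))$ evaluations suffice. For every fixed value $cL>1$, however close to $1$, and every $\sigma\in(0,1)$, deterministic procedures need $\Theta(\log n)$ evaluations in the worst case when $f$ is the entropy. For a suitable $f$, even randomized procedures need $\Omega(n)$. In these lower bounds $f$ is fixed in advance and completely known to the procedure, and higher derivatives of $\varphi$ do not help. In contrast, the criterion with $\varepsilon$-subgradients has a dimension-free cost for every $c$. So the requirement $v\in T(y)$ is a real restriction even when $\varphi$ is smooth.

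In §2 we collect facts on Bregman functions. Section 3 describes the computational model and states the main result. The upper bounds are proved in §4 and the lower bounds in §5.

We write $\operatorname{int}(C)$ for the interior of $C$, $\log_+=\max\{\log,0\}$, and $y(S)=\sum_{i\in S}y_i$ for an index set $S$. The relation $w\in\partial_\varepsilon\varphi(y)$ means that $\varphi(p)\ge\varphi(y)+\langle w,p-y\rangle-\varepsilon$ for all $p\in C$. We put $\kappa=cL$. The letter $M$ denotes positive constants which depend at most on $\kappa$ and may change from line to line.

**2. Bregman function and relative smoothness.** Assume that $\operatorname{int}(C)\neq\emptyset$. For $p\in C$ and $y\in\operatorname{int}(C)$, let
$$D_f(p,y)=f(p)-f(y)-\langle\nabla f(y),p-y\rangle.$$

DEFINITION 2.1. We call $f:C\to R$ a *kernel* if

(1) $f$ is strictly convex and continuous on $C$, and continuously differentiable on $\operatorname{int}(C)$;

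(2) the level sets of $D_f(p,\cdot)$ are bounded for each $p\in C$;

(3) $D_f(y,y^k)\to0$ whenever $y^k\in\operatorname{int}(C)$ and $y^k\to y$;

(4) $\|\nabla f\|\to\infty$ at the boundary of $C$, and $\nabla f(\operatorname{int}(C))=R^n$.

The first three items define a Bregman function with zone $\operatorname{int}(C)$. The fourth implies hypotheses H1 and H2 of Solodov and Svaiter (2000). The main example is the *entropy* $f(y)=\sum_i(y_i\log y_i-y_i)$ on $R^n_+$. For it, the inequality $\log r\le2(\sqrt r-1)$ gives

$$D_f(p,y)\ge\sum_i(\sqrt{p_i}-\sqrt{y_i})^2.\tag{3}$$

We shall use the three-point identity (Chen and Teboulle 1993),

$$D_f(p,z)=D_f(p,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),p-y\rangle,\tag{4}$$

and the following result.

THEOREM 2.2 (SOLODOV AND SVAITER 2000, THEOREM 2.4). *Let $f$ be a kernel, $p^k\in C$, $y^k\in\operatorname{int}(C)$ and $D_f(p^k,y^k)\to0$. If either sequence converges, then both converge to the same point.*

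For $y\in\operatorname{int}(C)$ define
$$G_y(r)=\sup_{p\in C}\{\langle r,p-y\rangle-D_f(p,y)\}.$$
This function is convex, nonnegative and zero at the origin. By (4),

$$D_f(y,z)=G_y(\nabla f(z)-\nabla f(y)).\tag{5}$$

DEFINITION 2.3. The class $\mathcal F(f,L)$ consists of the continuous convex functions $\varphi:C\to R$, differentiable on $\operatorname{int}(C)$, for which $Lf-\varphi$ is convex.

For such $\varphi$ we have $0\le D_\varphi\le LD_f$. We extend $\varphi$ by $+\infty$ outside $C$ and put $T=\partial\varphi$.

LEMMA 2.4. *If $\varphi\in\mathcal F(f,L)$, $y\in\operatorname{int}(C)$ and $w\in\partial_\varepsilon\varphi(y)$, then*
$$G_y\big((w-\nabla\varphi(y))/L\big)\le\varepsilon/L.$$

PROOF. For every $p\in C$,
$$\langle w,p-y\rangle-\varepsilon\le\varphi(p)-\varphi(y)\le\langle\nabla\varphi(y),p-y\rangle+LD_f(p,y).$$
Rearrange, divide by $L$ and take the supremum over $p$. □

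**3. The cost of an inexact proximal step.** A *procedure* knows $f,x,c,L,\sigma$ and may perform any computation with them. It learns about $\varphi\in\mathcal F(f,L)$ through *calls* at adaptively chosen points $y\in\operatorname{int}(C)$. In our upper bounds a call returns only $\nabla\varphi(y)$. In our lower bounds it may return the whole germ of $\varphi$ at $y$, including the value and all derivatives that exist.

DEFINITION 3.1. A point $y\in\operatorname{int}(C)$ is *accepted* if (2) holds with $v=\nabla\varphi(y)$. A procedure *succeeds* if it makes a call at an accepted point.

The final call is counted because the hybrid step needs $v$. A deterministic procedure is required to succeed for every $\varphi\in\mathcal F(f,L)$. A randomized one is required to succeed with probability at least $1/2$ for every such $\varphi$. Numbers of calls refer to the worst case.

The upper bounds use the Bregman gradient method, applied to a subproblem whose parameter is slightly larger than $c$. The excess is chosen so that the gradients have total weight exactly $c$ at the last step.

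**Algorithm 1. Inner Procedure.**

**Initialization:** *Choose $\delta\in(0,1)$. Let $t=\lceil(1+2\kappa)\log(e/\delta)\rceil$, and let $q\in(0,1)$ solve $q+q^2+\dots+q^t=\kappa$. Set $y^0=x$.*

**Iteration** $s=0,\dots,t-1$**:** *Define $y^{s+1}$ by*
$$\nabla f(y^{s+1})=(1-q)\nabla f(x)+q\big(\nabla f(y^s)-\nabla\varphi(y^s)/L\big).$$

**Output:** $y=y^t$.

Our main result is the following.

THEOREM 3.2. *Let $\sigma\in(0,1)$ and $\kappa=cL$.*

(1) *If $\kappa\le1$, then for every kernel and every $x\in\operatorname{int}(C)$, a deterministic procedure succeeds within $1+\lceil3\log(e/\sigma^2)\rceil$ calls.*

*If $\kappa>1$, there are constants $\gamma,\Gamma>0$, depending only on $\kappa$, with the following properties.*

(2) *Let $f_0$ be any kernel on $C\subset R^n$ and let $x\in\operatorname{int}(C)$. There is a convex Lipschitz function $W\in C^\infty(R^n)$ such that $f=f_0+W$ is a kernel for which every deterministic or randomized procedure needs at least $\gamma n$ calls.*

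(3) *Let $f$ be the entropy on $R^n_+$, $n\ge2$. For every $x>0$, a deterministic procedure succeeds within $\Gamma\log(n/\sigma)$ calls. For $x=(1,\dots,1)$, every deterministic procedure needs at least $\gamma\log n$ calls.*

The proof also gives the exact order of growth in the condition number of the kernel.

COROLLARY 3.3. *Fix $\kappa>1$ and $\sigma\in(0,1)$, and let $Q\ge2$. Over all dimensions $n$ and all twice continuously differentiable kernels on $R^n$ with $I\preceq\nabla^2f\preceq QI$, the worst-case number of calls is $\Theta(\log Q)$, with or without randomization.*

In all our hard instances, $\varphi-\mu f$ is convex for some $\mu>0$ such that $L/\mu$ depends only on $\kappa$. The minimizer is unique and interior. The Bregman gradient method therefore minimizes $\varphi$ at a dimension-free linear rate (Lu, Freund and Nesterov 2018). In high dimension, the original problem is solved to any fixed accuracy in objective value before the first hybrid step can be completed. Moreover, $T$ is empty on the boundary of $C$ in these instances, so allowing boundary points $y$ in (2) changes nothing.

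The lower bounds also apply to the larger class of monotone operators satisfying
$$\langle T(y)-T(x),y-z\rangle\le L\big(D_f(y,x)+D_f(z,y)\big)\qquad\forall x,y,z\in\operatorname{int}(C),$$
which contains the gradients of functions in $\mathcal F(f,L)$ (Cohen, Sidford and Tian 2021, Lemma 2). For such an operator, the mirror-prox point $y=(\nabla f)^{-1}(\nabla f(x)-cT(x))$ gives
$$D_f(y,z)+D_f(z,y)=c\langle T(y)-T(x),y-z\rangle\le\kappa\big(D_f(y,x)+D_f(z,y)\big),$$
so it passes the test when $\kappa\le\sigma^2$. Hence, for this class too, $1/L$ is the supremum of the parameters which have a uniformly bounded cost for some $\sigma<1$.

We do not know whether the order $n$ in part (2) is the worst possible, or whether randomization helps in part (3).

Replacing $\varphi$ by $c\varphi$, we assume from now on that $c=1$ and $L=\kappa$.

**4. Analysis of the upper bounds.** We first show that Algorithm 1 solves (1) exactly with an $\varepsilon$-subgradient. The argument is of the usual estimate-sequence type. The essential point is that $\varepsilon$ is measured against $D_f(y,x)$ at the output itself.

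PROPOSITION 4.1. *For every $\kappa>0$, the output $y$ of Algorithm 1 satisfies*
$$w:=\nabla f(x)-\nabla f(y)\in\partial_\varepsilon\varphi(y),\qquad\varepsilon=\delta D_f(y,x).$$

PROOF. Since $t>2\kappa$, the number $q$ exists and $q^t\le\kappa/t\le1/2$. From $\kappa=q(1-q^t)/(1-q)$ we get $q\le2\kappa/(1+2\kappa)$. Hence $q^t\le e^{-t/(1+2\kappa)}\le\delta$.

Let $h=D_f(\cdot,x)$, and let $\ell_s$ be the linearization of $\varphi$ at $y^s$. Define
$$F=(1-q)h+\frac q\kappa\varphi,\qquad H_0=h,\qquad H_{s+1}=qH_s+(1-q)h+\frac q\kappa\ell_s.$$
By induction, $H_s-f$ is affine and $\nabla H_s(y^s)=0$. Thus $H_s=H_s(y^s)+D_f(\cdot,y^s)$, and
$$H_{s+1}=qH_s(y^s)+\Big[qD_f(\cdot,y^s)+\frac q\kappa\ell_s+(1-q)h\Big].$$
The function in brackets majorizes $F$, agrees with $F$ at $y^s$, and is minimized at $y^{s+1}$. Therefore
$$F(y^{s+1})\le F(y^s),\qquad H_{s+1}(y^{s+1})\ge qH_s(y^s)+F(y^{s+1}).$$
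As $H_0(y^0)=0$, we obtain
$$H_t(y)\ge(1+q+\dots+q^{t-1})F(y)=(1-q^t)h(y)+\varphi(y).$$
On the other hand, $H_t=h+\ell$ with $\ell=\sum_{s<t}(q^{t-s}/\kappa)\ell_s$. The weights sum to one, so $\ell$ is an affine minorant of $\varphi$. Its gradient is $w$, and $\varphi(y)-\ell(y)\le q^th(y)$. □

Taking $\delta=\sigma^2$ and $v=w$ gives $z=y$. Thus the enlarged criterion
$$v\in\partial_\varepsilon\varphi(y),\qquad D_f(y,z)+\varepsilon\le\sigma^2D_f(y,x)$$
is met with $\lceil(1+2\kappa)\log(e/\sigma^2)\rceil$ calls, for every kernel and every $\kappa$.

For criterion (2) we must use $\nabla\varphi(y)$ in place of $w$. The next result gives Theorem 3.2(1) and the upper bound in Corollary 3.3.

PROPOSITION 4.2. *The output of Algorithm 1 is accepted in each of the following cases:*

(1) *$\kappa\le1$ and $\delta=\sigma^2$;*

(2) *$\kappa>1$, $C=R^n$, $I\preceq\nabla^2f\preceq QI$ and $\delta=\sigma^2/(\kappa Q)$.*

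PROOF. Put $r=w-\nabla\varphi(y)$. By (5) and Lemma 2.4, $D_f(y,z)=G_y(r)$ and $G_y(r/\kappa)\le\varepsilon/\kappa$. In the first case, convexity gives $G_y(r)\le\kappa G_y(r/\kappa)\le\varepsilon$. In the second, $\|\cdot\|^2/(2Q)\le G_y\le\|\cdot\|^2/2$, so $G_y(r)\le Q\kappa^2G_y(r/\kappa)\le Q\kappa\varepsilon$. □

For the entropy, $G_y(r)=\sum_iy_iE(r_i)$ with $E(r)=e^r-1-r$. When $\kappa>1$, very small coordinates of $y$ can make $G_y(r)$ much larger than $G_y(r/\kappa)$. We therefore raise those coordinates before the last call.

PROPOSITION 4.3. *The upper bound in Theorem 3.2(3) holds.*

PROOF. Run Algorithm 1, with $\delta$ to be chosen below. Put $R=D_f(y,x)$ and $\varepsilon=\delta R$. If $R=0$, then $y=x$ minimizes $\varphi$ and is accepted. Otherwise, call $v=\nabla\varphi(y)$. We have $y_i=x_ie^{-w_i}$ and $z_i=x_ie^{-v_i}$. Define
$$m_i=\min\{y_i,z_i\},\qquad y_i'=\max\{y_i,\ \varepsilon(m_i/\varepsilon)^{1/\kappa}\}.$$
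Call $v'=\nabla\varphi(y')$ and let $z_i'=x_ie^{-v_i'}$. We shall show that $y'$ is accepted.

If $y_i'>y_i$, then $m_i<y_i'<\varepsilon$, and

$$y_i'\log(y_i'/m_i)=(\kappa-1)y_i'\log(\varepsilon/y_i')\le\kappa\varepsilon.\tag{6}$$

Since $v_i-w_i=\log(y_i/z_i)\le\log(y_i'/m_i)$, both $D_f(y',y)$ and $\langle v-w,y'-y\rangle$ are at most $\kappa n\varepsilon$. It follows that $v$ and $w$ both lie in $\partial_{\varepsilon'}\varphi(y')$ for $\varepsilon'=3\kappa^2n\varepsilon$. Indeed, the error is $D_\varphi(y',y)$ for $v$, and at most $\varepsilon+D_\varphi(y',y)+\langle v-w,y'-y\rangle$ for $w$.

Put
$$a_i=w_i-v_i'=\log\frac{z_i'}{y_i},\qquad d_i=\max\{w_i,v_i\}-v_i'=\log\frac{z_i'}{m_i},\qquad r_i=\log\frac{z_i'}{y_i'},$$
so that $r_i\le a_i\le d_i$. Lemma 2.4, applied at $y'$ to $w$ and to $v$, gives

$$\sum_iy_i'E(a_i/\kappa)\le3\kappa n\varepsilon,\qquad\sum_iy_i'E(d_i/\kappa)\le6\kappa n\varepsilon.\tag{7}$$

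We split $D_f(y',z')=\sum_iy_i'E(r_i)$ into three parts.

Suppose $r_i\le0$. The function $E$ is decreasing and 1-Lipschitz on the negative axis, and $E(r)/r^2$ is increasing. Hence
$$E(r_i)\le E(\min\{a_i,0\})+\log(y_i'/y_i)\le\kappa^2E(a_i/\kappa)+\log(y_i'/y_i).$$
If $0<r_i\le2\kappa$, then $E(r_i)\le e^{2\kappa}r_i^2/2\le e^{2\kappa}\kappa^2E(a_i/\kappa)$. By (6) and (7), these two groups contribute at most $Mn\varepsilon$.

If $r_i>2\kappa$, then $e^{d_i/\kappa}\le2E(d_i/\kappa)$. Since $m_i\le\varepsilon(y_i'/\varepsilon)^\kappa$,
$$y_i'E(r_i)\le z_i'=m_ie^{d_i}\le\varepsilon\big(2y_i'E(d_i/\kappa)/\varepsilon\big)^\kappa.$$
By (7), these terms sum to at most $\varepsilon(12\kappa n)^\kappa$. Altogether,
$$D_f(y',z')\le Mn^\kappa\delta R.$$

It remains to bound $D_f(y',x)$ from below. For a raised coordinate, (3) gives $\sqrt{x_i}\le\sqrt R+\sqrt\varepsilon\le2\sqrt R$. Raising it decreases $D_f(\cdot,x)$ by at most
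$$\int_0^\varepsilon\log_+(x_i/s)\,ds\le\int_0^\varepsilon\sqrt{x_i/s}\,ds\le4\sqrt\delta\,R.$$
Thus $D_f(y',x)\ge(1-4n\sqrt\delta)R$. So $y'$ is accepted if $\delta=\sigma^2n^{-2\kappa}/M'$, with $M'$ large in terms of $\kappa$. The number of calls is $t+2\le\Gamma\log(n/\sigma)$. □

**5. Analysis of the lower bounds.** The class $\mathcal F(f,\kappa)$ grows with $\kappa$, so we may assume $1<\kappa\le2$. Put

$$a=\frac{\kappa-1}6,\qquad\lambda=1+4a=\kappa-2a,\qquad\text{so that}\qquad\lambda(1-a)>1+a.\tag{8}$$

The hard instances have the form

$$\varphi=aD_f(\cdot,x)+\Psi.\tag{9}$$

Call $\Psi\in C^1(R^n)$ *admissible* if it is nonnegative on $C$ and both $\varphi-(a^2/4)f$ and $\kappa f-\varphi$ are convex. Then $\varphi\in\mathcal F(f,\kappa)$ is strictly convex, coercive and essentially smooth. In particular, $\partial\varphi$ is empty on the boundary of $C$ (Rockafellar 1970, Theorem 26.1), and the minimizer is unique and interior.

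We use acceptance only through the following inequality. It holds for $\sigma=1$ as well, and so do the lower bounds.

LEMMA 5.1. *If $\Psi$ is admissible and $y$ is accepted, then*
$$D_f(x,z)+aD_f(y,x)\le\Psi(x).$$

PROOF. By (2), (4) and convexity,
$$0\ge D_f(y,z)-D_f(y,x)=D_f(x,z)+\langle\nabla\varphi(y),y-x\rangle\ge D_f(x,z)+\varphi(y)-\varphi(x).$$
Now use (9) and $\Psi(y)\ge0$. □

We begin with Theorem 3.2(2). The kernel will have smoothed corners at geometrically decreasing scales. In each corner, one hidden coordinate of $\nabla\varphi$ can be large enough to throw $z$ far from $x$. That coordinate becomes visible only after the preceding corners have been handled. Sequential disclosure is a standard device in oracle lower bounds; see Nemirovsky and Yudin (1983) and Carmon, Duchi, Hinder and Sidford (2020).

Let $B=\lambda/a$. By (8), we can fix an integer $d$, depending only on $\kappa$, with
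$$\Delta:=\frac{\lambda(1-a)}{d+B}-\frac{1+a}d>0.$$
Fix a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,(1-a)/d]$ and to $0$ on $[(1-a/2)/d,\infty)$. For $\zeta\in R^d$ and $1\le i\le d$, put
$$\Lambda(\zeta)=\log\Big(\frac1d\sum_ke^{\zeta_k}\Big)-\frac1d\sum_k\zeta_k,\qquad u_i(\zeta)=\frac{e^{\zeta_i}}{\sum_ke^{\zeta_k}},$$
$$\psi_i=a\log(1+(B-1)u_i),\qquad\chi_i=\chi\circ u_i.$$
Then $\Lambda$ is convex, $\Lambda(0)=0$, $\partial_i\Lambda=u_i-1/d$, and $0\le\psi_i\le a\log B<1$.

Translate so that $x=0$. Suppose $n\ge d$, and let $m=\lfloor n/d\rfloor$. For $\tau>0$ and $\rho\in(0,1/4]$, let $\tau_j=\tau\rho^j$. Split the first $md$ coordinates of $y$ into $m$ blocks of length $d$, and write the $j$th block as $\tau_j\zeta^j$. For $I=(i_1,\dots,i_m)\in\{1,\dots,d\}^m$, define
$$W(y)=\sum_{j=1}^m\tau_j\Lambda(\zeta^j),\qquad P_j=\prod_{k\le j}\chi_{i_k}(\zeta^k),\qquad\Psi_I(y)=\sum_{j=1}^m\tau_jP_{j-1}\psi_{i_j}(\zeta^j),$$
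where $P_0=1$.

The function $W$ is smooth, convex and Lipschitz, and does not depend on $I$. The sum $f=f_0+W$ inherits items (1)–(3) of Definition 2.1 and essential smoothness from $f_0$. Surjectivity of $\nabla f_0$ implies that $f_0$, and hence $f$, grows superlinearly. So $\nabla f$ is surjective and $f$ is a kernel. Also $D_f(\cdot,0)=D_{f_0}(\cdot,0)+W$.

LEMMA 5.2. *If $\rho$ is small enough in terms of $\kappa$, then $\Psi_I$ is admissible for all $m$, $\tau$ and $I$.*

PROOF. For $\eta\in R^d$, let
$$|\eta|_\zeta^2=\nabla^2\Lambda(\zeta)[\eta,\eta]=\min_{r\in R}\sum_ku_k(\zeta)(\eta_k-r)^2,$$
the variance of $\eta$ under $u(\zeta)$. Up to an affine function, $a\Lambda+\psi_i$ equals $a\log(\sum_ke^{\zeta_k}+(B-1)e^{\zeta_i})$. Its Hessian is $a$ times the variance under a probability vector lying between $u/B$ and $Bu$. Since $a/B\ge a^2/2$ and $aB=\lambda$, taking convex combinations with $a\Lambda$ gives

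$$\tfrac12a^2|\eta|_\zeta^2\le\nabla^2(a\Lambda+\theta\psi_i)(\zeta)[\eta,\eta]\le\lambda|\eta|_\zeta^2\qquad\forall\theta\in[0,1].\tag{10}$$

With $\bar\eta=\sum_ku_k\eta_k$, the first two derivatives of $u_i$ along $\eta$ are $u_i(\eta_i-\bar\eta)$ and $u_i((\eta_i-\bar\eta)^2-|\eta|_\zeta^2)$. Their absolute values are at most $|\eta|_\zeta$ and $|\eta|_\zeta^2$. The same bounds, multiplied by $M$, therefore hold for $\chi_i$ and $\psi_i$.

Take a direction with blocks $\tau_j\eta^j$, and let primes denote derivatives along it. Put
$$\beta_j=\sqrt{\tau_j}\,|\eta^j|_{\zeta^j},\qquad\nu_j=\sqrt{\tau_j}\sum_{k<j}|\eta^k|_{\zeta^k}=\sum_{k<j}\rho^{(j-k)/2}\beta_k.$$
Then $W''=\|\beta\|^2$ and $\|\nu\|\le2\sqrt\rho\,\|\beta\|$.

By (10), the terms of $(aW+\Psi_I)''$ in which no $P_{j-1}$ is differentiated have a sum between $\frac12a^2\|\beta\|^2$ and $\lambda\|\beta\|^2$. All factors of $P_{j-1}$ lie in $[0,1]$, so the other terms have total absolute value at most
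$$M\sum_j(\nu_j^2+\nu_j\beta_j)\le M\sqrt\rho\,\|\beta\|^2.$$
For small $\rho$ we obtain $\frac14a^2W''\le(aW+\Psi_I)''\le\kappa W''$. Since $\varphi=aD_{f_0}(\cdot,0)+aW+\Psi_I$, the assertion follows. □

LEMMA 5.3. *One can choose $\rho$ in terms of $\kappa$, and $\tau$ independently of $I$, so that every accepted point satisfies $P_m=1$. If $f_0=\frac12\|\cdot\|^2$ on $R^n$, then $\tau$ can be chosen in terms of $\kappa$ alone.*

PROOF. Let $y$ be accepted. Since $\Psi_I(0)\le\tau$, Lemma 5.1 gives $D_{f_0}(0,z)\le\tau$ and $D_{f_0}(y,0)\le\tau/a$. By Theorem 2.2, the sets defined by these inequalities shrink to $\{0\}$ as $\tau\to0$. Fix $\tau$ so small that they imply
$$\|\nabla f_0(z)-\nabla f_0(0)\|+\|\nabla f_0(y)-\nabla f_0(0)\|<\Delta/2.$$
For $f_0=\frac12\|\cdot\|^2$ this choice depends only on $\kappa$.

The equation defining $z$ reads
$$\nabla(aW+\Psi_I)(y)=-\nabla W(z)-[\nabla f_0(z)-\nabla f_0(0)]-a[\nabla f_0(y)-\nabla f_0(0)].$$
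Every coordinate of $-\nabla W$ is less than $1/d$. Hence every coordinate of the left side is less than $1/d+\Delta/2$.

Suppose $P_m<1$, and let $j$ be the first index with $\chi_{i_j}(\zeta^j)<1$. Then $P_{j-1}=1$ and $u:=u_{i_j}(\zeta^j)>(1-a)/d$. The partial derivative of $aW+\Psi_I$ in coordinate $i_j$ of block $j$ is at least
$$\frac{\lambda u}{1+(B-1)u}-\frac ad-M\sum_{k>j}\frac{\tau_k}{\tau_j}\ge\frac1d+\Delta-M\rho.$$
This is a contradiction once $M\rho\le\Delta/2$. □

PROPOSITION 5.4. *Theorem 3.2(2) and the lower bound in Corollary 3.3 hold.*

PROOF. Choose $I$ uniformly at random. For a call at $y$, let $k_j$ be the first index maximizing $u_k(\zeta^j)$. Then $u_{k_j}(\zeta^j)\ge1/d$, so $\chi_{k_j}$ vanishes near $\zeta^j$.

Reveal $i_1,i_2,\dots$ to the procedure in order, stopping at the first $j$ with $i_j=k_j$. If such a $j$ exists, then $P_j$ vanishes near $y$. The revealed indices then determine the germ of $\varphi$ at $y$, and $y$ is not accepted, by Lemma 5.3. Thus the procedure receives at least the information to which it is entitled, and it can succeed only if all $m$ indices are revealed.

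Conditionally on the past, each index not yet revealed is uniform, and stops the disclosure with probability $1/d$. So a call reveals at most $d$ new indices in expectation. By Markov's inequality, $N$ calls succeed with probability at most $dN/m$. A success probability of $1/2$ for every $I$ therefore requires
$$N\ge\frac m{2d}\ge\frac n{4d^2}.$$
For $n<d$, the bound $N\ge n/(4d^2)$ is trivial with $W=0$.

For the corollary, take $f_0=\frac12\|\cdot\|^2$ and $n=md$. The eigenvalues of $\nabla^2f$ lie between $1$ and $1+\tau^{-1}\rho^{-m}$, where $\tau$ and $\rho$ depend only on $\kappa$. For large $Q$ we may thus take $m$ proportional to $\log Q$. For bounded $Q$ it suffices that one call is needed. □

We turn to the entropy, where the kernel cannot be altered. Here $z_i=x_i\exp(-\partial_i\varphi(y))$. We shall arrange that, at every candidate point, some set of coordinates of very small $x$-mass $\theta$ has partial derivatives at most about $-(1+a)\log(1/\theta)$. Its $z$-mass is then about $\theta^{-a}$ or more, which Lemma 5.1 forbids. The procedure can repair such a set by raising $y$ on it, but doing so switches on new hidden sets. As in Aguirre and Ostrovskii (2026), the hidden coordinates are selected where the current query has little mass.

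Let $N\ge1$ be the number of calls and $K=\lceil8N/a\rceil$. Let $b$ be a large even integer, to be chosen in terms of $\kappa$ alone. The constants $M$ below do not depend on $b$ or $N$. Assume that
$$n\ge n_0:=b^{2K+N}.$$
The entropic distance is positively homogeneous, so the scaling $x\mapsto rx$, $\varphi\mapsto r\varphi(\cdot/r)$ preserves both the class and the test. We may therefore take $x_i=1/n_0$ for all $i$.

We use a finite tree whose nodes are words $\alpha$ in the letters $1,\dots,K$. Let $|\alpha|$ be the length of $\alpha$, let $\ell(\alpha)$ be the sum of its letters, and put $\theta_\alpha=b^{-\ell(\alpha)}$. The root is the empty word $\emptyset$. A node with $|\alpha|<N$ and $\ell(\alpha)<K$ is *internal* and has the children $\alpha1,\dots,\alpha K$. All other nodes are leaves.

Let $\alpha^\circ$ be $\alpha$ with its trailing letters $1$ deleted, and put $m_\alpha=\theta_{\alpha^\circ}\ge\theta_\alpha$. A *labelling* assigns to each node a set of coordinates $S_\alpha$, so that $S_\emptyset=\{1,\dots,n_0\}$, the children of $\alpha$ receive disjoint subsets of $S_\alpha$, and

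$$|S_\alpha|=n_0m_\alpha b^{-|\alpha|}.\tag{11}$$

These numbers are integers, since $\ell(\alpha)<2K$. For an internal node, $|S_\alpha|$ is even, and its children together use at most $2|S_\alpha|/b\le|S_\alpha|/2$ coordinates.

Fix a smooth $\chi_-:R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Let $\chi_+(s)=1-\chi_-(s+1)$, which is $0$ for $s\le1$ and $1$ for $s\ge2$. Put $s_\alpha=y(S_\alpha)/\theta_\alpha$, and define the switches
$$\omega_\emptyset=\chi_-(s_\emptyset),\qquad\omega_{\alpha1}=\chi_+(s_{\alpha2}),\qquad\omega_{\alpha K}=\chi_-(s_{\alpha K}),$$
$$\omega_{\alpha k}=\chi_-(s_{\alpha k})\,\chi_+(s_{\alpha(k+1)})\qquad(2\le k<K).$$

For $\beta=\alpha k$ let
$$p_\beta=3\theta_\alpha b^{-2-ak},\qquad g_\beta(s)=\lambda\int_s^\infty\log_+\frac{p_\beta}{\max\{r,3\theta_\beta\}}\,dr.$$
The function $g_\beta$ is convex and continuously differentiable. It vanishes for $s\ge p_\beta$, and vanishes identically if $k\le2$. Except at two points, $g_\beta''(s)$ equals $\lambda/s$ on $(3\theta_\beta,p_\beta)$ and zero elsewhere. For $s\ge0$,

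$$0\le g_\beta(s)\le\lambda p_\beta,\qquad|g_\beta'(s)|\le\lambda\sqrt{p_\beta/\max\{s,\theta_\beta\}},\tag{12}$$

and

$$-g_\beta'(s)\ge\lambda\big((1-a)k-2\big)\log b\qquad\text{if }s\le3\theta_\beta\text{ or }k=1.\tag{13}$$

Finally, put $\Psi_\alpha=0$ at the leaves and, at internal nodes,

$$\Psi_\alpha=\sum_{k=1}^K\big[g_{\alpha k}(y(S_{\alpha k}))+\omega_{\alpha k}\Psi_{\alpha k}\big].\tag{14}$$

Let $\Psi=\omega_\emptyset\Psi_\emptyset$. Note that $\Psi_\alpha$ depends only on the coordinates in $S_\alpha$.

The next lemma shows that the curvature created by the switches does not accumulate with the depth of the tree.

LEMMA 5.5. *If $b$ is large enough in terms of $\kappa$, then for every $N$ and every labelling, $\Psi$ is admissible and*

$$0\le\Psi_\alpha\le b^{-2}\theta_\alpha\quad\text{on }R^n_+.\tag{15}$$

PROOF. Inequality (15) follows by induction from the leaves. Indeed, (12) and (14) give $\Psi_\alpha\le7b^{-2}\theta_\alpha\sum_kb^{-ak}$, and the sum is at most $1/7$ for large $b$.

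Fix $y>0$ outside the finitely many hyperplanes on which some $g_\beta''(y(S_\beta))$ is undefined. Fix a direction $\xi$, and let $\|\xi\|_y^2=\sum_i\xi_i^2/y_i=\nabla^2f(y)[\xi,\xi]$. Primes on functions of $y$ denote derivatives along $\xi$.

*Step 1: an almost orthogonal family.* Put $\pi_\emptyset=3$ and $\pi_{\alpha k}=3\theta_\alpha b^{-ak}$, so that $\pi_{\alpha k}\ge\max\{p_{\alpha k},3\theta_{\alpha k}\}$. Call $\beta$ *small* if $y(S_\beta)\le\pi_\beta$. For small nodes let
$$\mu_\beta=\max\{y(S_\beta),\theta_\beta\},\qquad U_\beta=|\xi(S_\beta)|/\sqrt{\mu_\beta}.$$
For other nodes let $\mu_\beta=\theta_\beta$ and $U_\beta=0$. In all cases $\theta_\beta\le\mu_\beta\le\pi_\beta$. Hence, for large $b$,

$$\sum_k\sqrt{\mu_{\alpha k}}\le\tfrac12\sqrt{\mu_\alpha}.\tag{16}$$

For small $\beta$, let $e^\beta$ have entries $\sqrt{y_i/\mu_\beta}$ on $S_\beta$ and zero elsewhere. Vectors of incomparable nodes are orthogonal. If $\beta$ is $\alpha$ or a descendant of $\alpha$, then
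$$0\le\langle e^\alpha,e^\beta\rangle=\frac{y(S_\beta)}{\sqrt{\mu_\alpha\mu_\beta}}\le\sqrt{\mu_\beta/\mu_\alpha}.$$
Consider a row of the Gram matrix. By (16), the descendants $j$ generations below contribute at most $2^{-j}$ in total, and so does the ancestor $j$ generations above. All row sums are thus at most $3$, and so is the norm of this symmetric matrix. Taking inner products with the vector $(\xi_i/\sqrt{y_i})_i$, we get $\sum_\beta U_\beta^2\le3\|\xi\|_y^2$.

Put $\bar U_{\alpha k}=U_{\alpha k}+U_{\alpha(k+1)}$ for $k<K$, and $\bar U_\beta=U_\beta$ for the remaining nodes. Then

$$\sum_\beta\bar U_\beta^2\le12\|\xi\|_y^2.\tag{17}$$

*Step 2: first derivatives.* A factor $\chi_\pm(s_\beta)$ is locally constant unless $y(S_\beta)\le3\theta_\beta$. In that case $\beta$ is small and $|s_\beta'|\le\sqrt{3/\theta_\beta}\,U_\beta$. Since $\theta_{\alpha(k+1)}=\theta_{\alpha k}/b$,

$$|\omega_\beta'|\le M\sqrt{b/\theta_\beta}\;\bar U_\beta,\qquad|\omega_\beta''|\le M(b/\theta_\beta)\bar U_\beta^2.\tag{18}$$

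By (12), $|g_\beta'(y(S_\beta))\,\xi(S_\beta)|\le\lambda\sqrt{p_\beta}\,U_\beta$; both sides vanish if $\beta$ is not small. Let $V_\alpha=|\Psi_\alpha'|/\sqrt{\theta_\alpha}$. Differentiating (14), and using (15) and (18), gives
$$V_\alpha\le\sum_kb^{-ak/2}\big(Mb^{-1}\bar U_{\alpha k}+V_{\alpha k}\big).$$
As $\sum_kb^{-ak}\le1/4$, the Cauchy–Schwarz inequality yields
$$V_\alpha^2\le Mb^{-2}\sum_k\bar U_{\alpha k}^2+\tfrac12\sum_kV_{\alpha k}^2.$$
Sum over the internal nodes, recalling that $V$ vanishes at the leaves. By (17),

$$\sum_\alpha V_\alpha^2\le Mb^{-2}\|\xi\|_y^2.\tag{19}$$

*Step 3: second derivatives.* Let $\Omega_\beta\in[0,1]$ be the product of $\omega_\alpha$ over the proper ancestors $\alpha$ of $\beta$, and put $g_\emptyset=0$. Repeated use of (14) gives
$$\Psi''=\sum_\beta\Omega_\beta\,g_\beta''(y(S_\beta))\,\xi(S_\beta)^2+\sum_\beta\Omega_\beta\big(2\omega_\beta'\Psi_\beta'+\omega_\beta''\Psi_\beta\big).$$
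By (15) and (17)–(19), the second sum has absolute value at most
$$M\sum_\beta\big(\sqrt b\,\bar U_\beta V_\beta+b^{-1}\bar U_\beta^2\big)\le Mb^{-1/2}\|\xi\|_y^2\le\tfrac a2\|\xi\|_y^2$$
for large $b$.

Each term of the first sum is nonnegative and at most
$$\lambda\,\xi(S_\beta)^2/y(S_\beta)\le\lambda\sum_{i\in S_\beta}\xi_i^2/y_i.$$
If the term is nonzero, then the last letter of $\beta$ exceeds $2$ and $s_\beta>3$. Hence $\omega_\beta=0$, and no descendant of $\beta$ contributes. The contributing sets are therefore disjoint, and the first sum lies in $[0,\lambda\|\xi\|_y^2]$.

By (8) and (9), $\frac a2\|\xi\|_y^2\le\varphi''\le\kappa\|\xi\|_y^2$. As $\nabla\varphi$ is locally Lipschitz on the open orthant, this gives the required convexity along every segment not contained in an exceptional hyperplane. Continuity extends it to $R^n_+$. □

The last proposition completes the proof of Theorem 3.2.

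PROPOSITION 5.6. *If $b$ is large enough in terms of $\kappa$ and $n\ge b^{2K+N}$, then for every deterministic procedure there is a labelling for which none of its first $N$ calls is at an accepted point. Consequently, the lower bound in Theorem 3.2(3) holds.*

PROOF. *Choice of the labelling.* We choose the sets of depth $j$ on receiving the $j$th query $y^j$. Let $\alpha$ be an internal node of depth $j-1$. If $y^j(S_\alpha)>3m_\alpha$, choose the sets of its children arbitrarily. Otherwise, choose them within the half of $S_\alpha$ on which $y^j$ is smallest. On that half, $y^j_i\le6m_\alpha/|S_\alpha|=6b^{j-1}/n_0$. So (11) gives

$$s_{\alpha k}(y^j)\le6/b<1\qquad(2\le k\le K).\tag{20}$$

We claim that later choices do not affect the germ of $\Psi$ at $y^j$. It suffices to show that $\Omega_\beta\omega_\beta$ vanishes near $y^j$ for each internal node $\beta=\alpha k$ of depth $j$. Such a node has $k<K$. If $y^j(S_\alpha)\le3m_\alpha$, then the factor $\chi_+(s_{\alpha(k+1)})$ of $\omega_\beta$ vanishes near $y^j$, by (20). Otherwise $s_{\alpha^\circ}(y^j)>3$, and the factor $\omega_{\alpha^\circ}$ of $\Omega_\beta$ vanishes near $y^j$. This proves the claim. Each call can thus be answered consistently with the final labelling.

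*A path through the tree.* Suppose that $y=y^j$ is accepted for some $j\le N$. By Lemma 5.1 and (15),
$$D_f(x,z)+aD_f(y,x)\le b^{-2}.$$
Since $x(S_\emptyset)=1$, (3) and the triangle inequality give, for large $b$,

$$y(S_\emptyset)\le2,\qquad z(S_\emptyset)\le2.\tag{21}$$

Descend from the root as follows. At an internal node $\alpha$, move to $\alpha k$, where $k\ge2$ is the largest index with $s_{\alpha k}\le2$. If there is no such index, take $k=1$. By induction, every node $\beta$ on this path satisfies $\omega_\beta(y)=1$ and $y(S_\beta)\le2m_\beta$.

The path ends at a leaf $\alpha^*$ with $\ell:=\ell(\alpha^*)\ge K$. Indeed, if it reaches an internal node of depth $j-1$, then (20) forces the next letter to be $K$. If it does not, it ends at a depth less than $N$, where all leaves have $\ell\ge K$.

*The size of $z$.* Let $S=S_{\alpha^*}$ and $i\in S$. For $\beta$ on the path we have $\partial_i\omega_\beta=0$, because $\chi_-'=0$ on $(-\infty,2]$ and $i$ belongs to the set of no sibling of $\beta$. So for consecutive nodes $\alpha$ and $\alpha k$ on the path,
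$$\partial_i\Psi_\alpha=g_{\alpha k}'(y(S_{\alpha k}))+\partial_i\Psi_{\alpha k}+\Psi_{\alpha(k-1)}\,\partial_i\omega_{\alpha(k-1)}.$$
The last term is absent if $k=1$. Otherwise, by (15), it is at most $Mb^{-2}\theta_{\alpha(k-1)}/\theta_{\alpha k}=M/b\le1$ for large $b$. Summing along the path, and using (13), (8) and $\lambda<2$, we obtain
$$-\partial_i\Psi(y)\ge\lambda\big((1-a)\ell-2N\big)\log b-N\ge\big((1+a)\ell-5N\big)\log b.$$

By (9), $z_i=x_i(y_i/x_i)^{-a}\exp(-\partial_i\Psi(y))$. By (11), $x(S)\ge b^{-\ell-N}$ and $y(S)/x(S)\le2b^N$. Jensen's inequality for $r\mapsto r^{-a}$ now gives
$$z(S)\ge x(S)\,(2b^N)^{-a}\,b^{(1+a)\ell-5N}\ge\tfrac12b^{a\ell-7N}\ge\tfrac12b^N>2.$$
This contradicts (21).

Finally, $\log n_0=(2K+N)\log b$ is at most $N$ times a constant depending only on $\kappa$. Hence at least $\gamma\log n$ calls are needed. □
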